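# Faster Dynamic Vector Sparsification via Random Thresholds: Optimal Size, Constant Recourse and Subquadratic Update Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dynamic vector sparsification. An adaptive adversary inserts and deletes vectors in a set $V\subset\mathbb R^d$ of size at most $m$. The goal is to have $O(d/\varepsilon^2)$ nonzero weights $w_v$ such that $\sum_v w_vvv^\top$ is a $(1\pm\varepsilon)$ spectral approximation of $\sum_v vv^\top$. Song, Xu and Zhang gave an algorithm with update time $\widetilde O((m^\rho+\mathrm{nnz}(v))d^2)$, where $\rho\approx0.05$, which spends a further $\widetilde O(\varepsilon^{-2}d(m^\rho+d^\omega))$ time on each sparsifier it outputs.

We maintain such a sparsifier explicitly, so no computation is needed at query time. Our first algorithm takes $\widetilde O(\varepsilon^{-3}d^2)$ expected amortized time per update. It changes only $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ weights per update in the same amortized sense, independently of $d$, $m$ and the condition number. Our second algorithm takes $d^{1.53}\varepsilon^{-O(1)}$ time per update when $m=\mathrm{poly}(d)$. Recent bounds on rectangular matrix multiplication lower this exponent to any constant above $3/2$. The output of both algorithms is always correct. The main tool is a sampling bound without logarithmic factors that holds simultaneously for all quadratic forms and all small sets of deletions.

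## 1 Introduction

Many algorithms in optimization and numerical linear algebra replace a tall matrix by a few of its rows, suitably reweighted. Batson, Spielman and Srivastava [BSS12] proved that $O(d/\varepsilon^2)$ rows preserve the quadratic form up to a factor of $1\pm\varepsilon$, and this size cannot be improved in general. When the rows change over time, possibly in response to earlier outputs, one wants to keep this guarantee without starting over.

Song, Xu and Zhang [SXZ] approached the problem by storing the vectors in an inner product search data structure. This makes the cost of a new sparsifier sublinear in $m$. However, every output still requires all $\Theta(d/\varepsilon^2)$ iterations of the barrier method, at a total cost of $\varepsilon^{-2}d^{\omega+1}$. A faster static construction [LS17] would still leave a $d^\omega$ term per output. In addition, two consecutive outputs may have little in common, so a downstream data structure has to be rebuilt as well.

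In this work, we repair the sparsifier instead of recomputing it. For fixed $\varepsilon$, a constant number of weight changes per update suffices on average, and for $m=\mathrm{poly}(d)$ they can be found in time subquadratic in $d$.

The difficulty is that an arbitrary sparsifier may have no cheap repair. For example, its vectors may share a tiny component in one direction, masked by a single long vector. Once that vector is deleted, most of the weights are too large. We avoid such states by giving each vector a random threshold, and by letting a vector enter the sparsifier only when its score passes that threshold. One event of constant probability then bounds both the size and the repair work, for every sequence of $d/\varepsilon^2$ updates.

### 1.1 Related Work

**Linear-Sized Sparsifiers.** Leverage score sampling gives size $O(\varepsilon^{-2}d\log d)$ [SS11]. The logarithm was removed in [BSS12], and later by semidefinite programming [LS17] and by discrepancy theory [RR20, JRT24]. The discrepancy approach combines a random starting point with convex optimization, as we do. A later version [SXZ22] of [SXZ] speeds up the barrier method with a deterministic tree of partial sums, and retains the $\varepsilon^{-2}d^{\omega+1}$ term.

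**Dynamic Sparsifiers for Graphs.** Polylogarithmic update time is known against an oblivious adversary [ADK+16]. Against an adaptive adversary it was obtained first with polylogarithmic approximation [BBG+22], and recently with $1\pm\varepsilon$ approximation [PYZ26]. These algorithms use spanners or expanders, and their size has extra logarithmic factors. Like [PYZ26], we handle adaptivity by a union bound over the choices of the adversary.

**Dynamic Sparsifiers for Matrices.** Online row sampling [CMP16] handles insertions, including adaptive ones [GKP+26], at a logarithmic cost in size. Liu, Peng, Tang, Weng and Yang [LPT+25] maintain leverage score overestimates under $Q$ adaptive batches of total size $O(m)$ in time $\widetilde O(md+Qd^6)$, where $\widetilde O$ also hides logarithms of the condition number. For general vectors under adaptive insertions and deletions, we know of no earlier algorithm that keeps a sparsifier current in $o(d^\omega)$ time per update.

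## 2 Our Results

### 2.1 Optimal Size with Constant Recourse

The *recourse* of an algorithm is the number of times it changes a weight. We do not assume that the vectors are isotropic, well conditioned or of full rank.

**Theorem 2.1** (Informal version of Theorems 5.7 and 6.2)**.** *There is a randomized algorithm that explicitly maintains an $\varepsilon$-sparsifier of size $O(d/\varepsilon^2)$ against an adaptive adversary. Its expected amortized recourse is $O(\varepsilon^{-2}\log^2(1/\varepsilon))$, and its expected amortized update time is $O(\varepsilon^{-3}\log(1/\varepsilon)\cdot d^2\log^2m)$.*

### 2.2 Subquadratic Update Time

We call $\mu\in[1/2,1]$ *admissible* if an $n\times n^\mu$ matrix and an $n^\mu\times n$ matrix can be multiplied in $O(n^{1+2\mu})$ time. The value $0.529$ is admissible [LU18]. A recent preprint [Uzn26] multiplies $n\times\sqrt n$ by $\sqrt n\times n$ matrices in $n^{2+o(1)}$ time, which makes every $\mu>1/2$ admissible.

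**Theorem 2.2** (Informal version of Theorem 7.2)**.** *Let $\mu$ be admissible and let $\gamma>0$ be a constant. An $\varepsilon$-sparsifier of size $O(d/\varepsilon^2)$ can be explicitly maintained against an adaptive adversary, with expected amortized update time $d^{1+\mu}m^{\gamma}\varepsilon^{-O(1)}$ and recourse $\varepsilon^{-O(1)}$.*

The table compares the bounds for fixed $\varepsilon$. Every row has size $O(d)$ and allows an adaptive adversary.

| Algorithm | Update time | Time to list the weights | Recourse |
|---|---|---|---|
| [SXZ] | $\widetilde O((m^\rho+\mathrm{nnz}(v))d^2)$ | $\widetilde O(dm^\rho+d^{\omega+1})$ | $O(d)$ |
| Theorem 2.1 | $O(d^2\log^2m)$ | $O(d)$ | $O(1)$ |
| Theorem 2.2 | $O(d^{1+\mu}m^\gamma)$ | $O(d)$ | $O(1)$ |

### 2.3 Combining Random Thresholds with an Iterative Process

Give each vector $v$ an independent uniform threshold $U_v\in(0,1]$. We say that a symmetric matrix $Z$ *selects* $v$ if $v^\top Zv\ge U_v$.

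**Theorem 2.3** (Informal version of Theorem 4.6)**.** *With probability at least $7/8$, the following holds for every symmetric $Z$ and after any $K$ deletions. The number of selected vectors and its expectation agree up to a factor of $4$ and an additive error of $\delta\|Z\|+O(d/\delta^2+K)$. Here $\|Z\|$ is the trace norm in coordinates where the remaining vectors are isotropic.*

**Removing the Logarithms.** Matrix Chernoff bounds would lose a factor of $\log d$. We instead compare the sampling process, one coordinate at a time, with a random walk kept between two barriers. A union bound over deletion sets would lose a factor of $\log m$. We show that $K$ deletions produce only $2^{O(K+d)}$ quadratic forms up to constant factors.

**Repairing the Weights.** The weight of $v$ is essentially a function of $v^\top Zv$ that vanishes below $U_v$. When the approximation fails in a direction $x$, we move $Z$ along $\pm xx^\top$. This is a perceptron-type step in the style of linearized Bregman iteration [YOGD08], with thresholds that resemble priority sampling [DLT07]. Each step decreases a potential, which Theorem 2.3 bounds from below. A deletion raises the potential by at most $2$, however long the deleted vector is.

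**Roadmap.** Section 3 fixes the notation and the model. Section 4 proves the sampling bound. Section 5 presents the algorithm and bounds its size and recourse. Sections 6 and 7 give the two implementations.

## 3 Preliminaries

### 3.1 Notations and Model

Sets of vectors are multisets of nonzero vectors in $\mathbb R^d$. For such a set $F$, let $A_F:=\sum_{v\in F}vv^\top$. Nonnegative weights $(w_v)_{v\in V}$ form an *$\varepsilon$-sparsifier* of $V$ if
$$(1-\varepsilon)A_V\preceq\sum_{v\in V}w_vvv^\top\preceq(1+\varepsilon)A_V.$$
Its *size* is the number of nonzero weights. We write $z_+:=\max\{z,0\}$ and $\langle X,Y\rangle:=\mathrm{tr}[X^\top Y]$, and $A^\dagger$ is the pseudoinverse. We let $\omega$ be any exponent such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ time. Throughout, $\varepsilon\in(0,1/2]$, $m>d$ is a known upper bound on $|V|$, and
$$N:=\lceil d/\varepsilon^2\rceil,\qquad \ell:=\ln(2/\varepsilon).$$

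We count exact operations on real numbers, including square roots, $\exp$, $\ln$ and drawing a uniform number from $(0,1]$. The adversary sees all past random choices. It may also choose the total number $T$ of updates adaptively.

### 3.2 Useful Facts

For $A\succeq0$ and symmetric $Z$, define $\|Z\|_A:=\max\{\langle Z,D\rangle:-A\preceq D\preceq A\}$. The following facts are standard.

**Fact 3.1.** *The map $\|\cdot\|_A$ is a seminorm. If $A\preceq cA'$, then $\|Z\|_A\le c\|Z\|_{A'}$. If $Z\succeq0$, then $\|Z\|_A=\langle Z,A\rangle$.*

**Fact 3.2.** *Let $X\succ0$, $c\in\mathbb R$ and $q:=1+cu^\top X^{-1}u$. Then $\det(X+cuu^\top)=q\det X$. Moreover, $X+cuu^\top\succ0$ if and only if $q>0$, in which case its inverse is $X^{-1}-\frac cqX^{-1}uu^\top X^{-1}$.*

**Fact 3.3.** *For $v\in F$ and $x\in\mathbb R^d$, we have $(v^\top x)^2\le(v^\top A_F^\dagger v)(x^\top A_Fx)$. Also, $\langle A_F^\dagger,A_F\rangle\le d$.*

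## 4 Threshold Sampling: Uniform, Logarithm-Free and Robust to Deletions

This section proves Theorem 2.3.

- In Section 4.1, we analyze a random walk between two barriers.
- In Section 4.2, we derive a Chernoff bound that is uniform over $Z$.
- In Section 4.3, we count the quadratic forms that deletions can produce.
- In Section 4.4, we combine these tools.

### 4.1 A Random Walk between Two Barriers

The walk is a variant of the randomized barrier process of [CMP16], which builds on [BSS12]. We analyze it with a log-determinant potential. It appears only in proofs, and our algorithms never run it.

**Lemma 4.1.** *Let $A=\sum_{i=1}^nv_iv_i^\top$ and $\theta\in(0,1]$. For $p\in(0,1]$, let $\mathcal D_p$ be a distribution on $[-1/p,1/p]$ with mean $0$ and second moment at most $1/p$, where $\mathcal D_1$ is the point mass at $0$. One can choose each $p_i$ as a function of $\xi_1,\dots,\xi_{i-1}$, bounded away from $0$, so that drawing $\xi_i\sim\mathcal D_{p_i}$ gives:*

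1. *$-2\theta A\preceq\sum_i\xi_iv_iv_i^\top\preceq2\theta A$ for every outcome;*
2. *$\mathbb E[\sum_ip_i]\le12d/\theta^2$.*

*Proof.* By restricting to the span of the vectors, we may assume $A\succ0$. Start from $X_0=Y_0=\theta A$ and define
$$a_i=v_i^\top X_{i-1}^{-1}v_i,\qquad b_i=v_i^\top Y_{i-1}^{-1}v_i,\qquad p_i=\min\{1,4(a_i+b_i)/\theta\},$$
$$X_i=X_{i-1}+(\theta-\xi_i)v_iv_i^\top,\qquad Y_i=Y_{i-1}+(\theta+\xi_i)v_iv_i^\top.$$
Let $\Phi_i=\ln\det X_i+\ln\det Y_i$. We claim that $X_i,Y_i\succ0$, and that $\mathbb E[\Phi_i-\Phi_{i-1}]\ge\theta^2p_i/8$ conditioned on the past.

**Case $p_i<1$.** Here $a_i/p_i\le\theta/4$, so $|(\theta-\xi_i)a_i|\le2a_i/p_i\le1/2$. Hence $X_i\succ0$ by Fact 3.2, and
$$\mathbb E[\ln\det X_i-\ln\det X_{i-1}]\ge\theta a_i-(\theta^2+1/p_i)a_i^2\ge\theta a_i-2a_i^2/p_i\ge\theta a_i/2,$$
where the first step uses Fact 3.2 and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. The same argument applies to $Y_i$. The two gains add up to at least $\theta(a_i+b_i)/2=\theta^2p_i/8$.

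**Case $p_i=1$.** Here $\xi_i=0$, and the gain is at least $\ln(1+\theta(a_i+b_i))\ge\ln(1+\theta^2/4)\ge\theta^2/8$.

Part 1 follows from $X_n,Y_n\succ0$. Since $X_n+Y_n=4\theta A$, concavity of $\ln\det$ gives $\Phi_n-\Phi_0\le2d\ln2$. Thus $\mathbb E[\sum_ip_i]\le16d\ln2/\theta^2\le12d/\theta^2$. Finally, $X_{i-1}\preceq4\theta A$ keeps $p_i$ bounded away from $0$. □

### 4.2 A Chernoff Bound for All Quadratic Forms

Below, $U$ and all $U_v$ are independent and uniform on $(0,1]$.

**Definition 4.2** (Test function)**.** A measurable function $g:\mathbb R\times(0,1]\to[-1,1]$ is a *test function* if, for all $z,z',u$,
$$|g(z,u)-g(z',u)|\le|z-z'|/u\qquad\text{and}\qquad\mathbb E[e^{g(z,U)}]\le1.$$

In this subsection, $\mathcal D_p$ is the distribution of $\pm\mathbf 1[U>p]/U$ with an independent uniform sign. Its second moment is $1/p-1$, so it meets the requirements of Lemma 4.1.

The next lemma replaces one test function by a linear term. It adapts the coordinatewise proof of the contraction principle [LT91]. Comparing an exponential moment with an ordinary expectation is in the spirit of [Mau91].

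**Lemma 4.3.** *Let $g$ be a test function, let $(h_j,z_j)$ be finitely many pairs of reals, and let $p\in(0,1]$. Then*
$$\ln\mathbb E_U\Big[\exp\max_j\big(h_j+g(z_j,U)\big)\Big]\le3p+\mathbb E_{\xi\sim\mathcal D_p}\Big[\max_j(h_j+6\xi z_j)\Big].$$

*Proof.* After shifting and relabeling, assume $\max_jh_j=h_0=0$. Define
$$f(u)=\max_j(h_j+g(z_j,u)),\qquad G(a)=\max_j(h_j+az_j),\qquad\Delta(a)=\max_j(h_j+a|z_j-z_0|).$$
We have $g(z_0,u)\le f(u)\le1$ and $f(u)-g(z_0,u)\le\Delta(1/u)$. Therefore
$$e^{f(u)}\le e^{g(z_0,u)}+3\min\{1,\Delta(1/u)\}.\tag{1}$$
For $a\ge0$, the number $\Delta(a)$ is the larger of the two nonnegative numbers $G(a)-az_0$ and $G(-a)+az_0$. Hence $\Delta(a)\le G(a)+G(-a)$. Since all $h_j\le0$, we also have $6\Delta(a)\le\Delta(6a)$. It follows that
$$\mathbb E[e^{f(U)}]\le1+3p+\int_p^1\frac{G(6/u)+G(-6/u)}2\,\mathrm du=1+3p+\mathbb E[G(6\xi)],$$
where the first step uses Eq. (1) and Definition 4.2, and the second step uses $G(0)=0$. The inequality $\ln(1+y)\le y$ finishes the proof. □

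**Lemma 4.4** (Uniform Chernoff bound)**.** *For every test function $g$, finite set $F$ and $\delta\in(0,1]$,*
$$\ln\mathbb E\Big[\exp\sup_{Z=Z^\top}\Big(\sum_{v\in F}g(v^\top Zv,U_v)-\delta\|Z\|_{A_F}\Big)\Big]\le5184\,d/\delta^2.$$

*Proof.* The expression is continuous in $Z$. By monotone convergence, it suffices to bound the maximum over an arbitrary finite set $\mathcal Z$ of symmetric matrices.

Write $F=\{v_1,\dots,v_n\}$ and $U_i=U_{v_i}$. Run the walk of Lemma 4.1 with $\theta=\delta/12$, independently of the $U_i$. For $0\le k\le n$, define
$$f_k=\max_{Z\in\mathcal Z}\Big(\sum_{i\le k}6\xi_iv_i^\top Zv_i+\sum_{i>k}g(v_i^\top Zv_i,U_i)-\delta\|Z\|_{A_F}\Big),\qquad\lambda_k=\mathbb E_\xi\big[\ln\mathbb E_U[e^{f_k}]\big].$$
We need to bound $\lambda_0$. Part 1 of Lemma 4.1 gives $f_n\le0$, so $\lambda_n\le0$.

Fix $\xi_1,\dots,\xi_{k-1}$, which also fixes $p_k$. Then
$$\ln\mathbb E_U[e^{f_{k-1}}]\le3p_k+\ln\mathbb E_U\big[e^{\mathbb E_{\xi_k}[f_k]}\big]\le3p_k+\mathbb E_{\xi_k}\big[\ln\mathbb E_U[e^{f_k}]\big].$$
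The first step applies Lemma 4.3 to $U_k$ for each value of $(U_i)_{i>k}$. The second step is Jensen's inequality for the convex functional $f\mapsto\ln\mathbb E_U[e^f]$.

Taking expectations and summing over $k$ gives $\lambda_0\le3\mathbb E[\sum_kp_k]\le36d/\theta^2=5184d/\delta^2$. □

### 4.3 Counting the Outcomes of Deletions

Fix a set $V$ and an integer $K\ge0$. Call $F\subseteq V$ *reachable* if $|V\setminus F|\le K$. The following count uses the random sampling method of Clarkson and Shor [CS89].

**Lemma 4.5.** *There is a family $\mathcal F$ of at most $2^{K+385d}$ reachable sets such that every reachable $F$ has some $F'\in\mathcal F$ with $A_{F'}\preceq4A_F$.*

*Proof.* Say that $Q$ *represents* $F$ if $Q\subseteq F$ and $A_Q\succeq A_F/4$. We first show that every $F=\{v_1,\dots,v_n\}$ has at least $2^{n-385d}$ representatives.

Draw $\sigma\in\{\pm1\}^n$ uniformly. Run Lemma 4.1 with $\theta=1/4$ and $\xi_i=\sigma_i\mathbf 1[p_i<1]$. Let $J=\{i:p_i=1\}$ and $Q(\sigma)=\{v_i:\xi_i\ge0\}$. Then
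$$A_{Q(\sigma)}\succeq\sum_i\frac{1+\xi_i}2v_iv_i^\top\succeq\frac14A_F.$$
Since $\mathbb E[|J|]\le192d$, at least $2^{n-1}$ sign vectors have $|J|\le384d$. The set $Q(\sigma)$ determines $p_1,\xi_1,p_2,\xi_2,\dots$ in turn, so it determines $J$ and all signs outside $J$. Each representative therefore comes from at most $2^{384d}$ of these sign vectors. This proves the count.

Let $\mathcal F$ be a maximal family of reachable sets in which no two sets have a common representative. Each member has at least $2^{|V|-K-385d}$ representatives among the $2^{|V|}$ subsets of $V$, which bounds $|\mathcal F|$. By maximality, every reachable $F$ shares a representative $Q$ with some $F'\in\mathcal F$. Then $A_{F'}\preceq4A_Q\preceq4A_F$. □

### 4.4 Main Sampling Bound

Let $\pi(z):=\min\{1,z_+\}$. The number of selected vectors and its expectation are
$$S_F(Z):=|\{v\in F:U_v\le v^\top Zv\}|,\qquad P_F(Z):=\sum_{v\in F}\pi(v^\top Zv).$$
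Note that $P_F(2Z)\le2P_F(Z)$.

**Theorem 4.6** (Formal version of Theorem 2.3)**.** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1]$ and $N_0=C_0(d/\delta^2+K)$. With probability at least $7/8$, all reachable $F$ and all symmetric $Z$ satisfy*
$$S_F(Z)\le4P_F(Z)+\delta\|Z\|_{A_F}+N_0,\tag{2}$$
$$P_F(Z)\le4S_F(Z)+\delta\|Z\|_{A_F}+N_0.\tag{3}$$

*Proof.* Let $\varphi(s)=\pi(s-1)$. Then $\mathbf 1[s\ge2]\le\varphi(s)\le\mathbf 1[s\ge1]$, and so $\pi(z)/2\le\mathbb E[\varphi(z/U)]\le\pi(z)$. Define
$$g_1(z,u)=\frac{\varphi(z/u)-2\pi(z)}3,\qquad g_2(z,u)=\frac{\pi(z)-4\varphi(z/u)}8.$$
Both functions are bounded by $1$ in absolute value and are $(1/u)$-Lipschitz in $z$. For $y\in[0,1]$, we have $e^{y/3}\le1+2y/3$ and $e^{-y/2}\le1-y/4$. These inequalities give $\mathbb E[e^{g_j(z,U)}]\le1$, so both are test functions.

Apply Lemma 4.4 with parameter $\delta/32$ to $g_1$, $g_2$ and each $F'\in\mathcal F$. By Markov's inequality and a union bound, with probability at least $7/8$,
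$$\sum_{v\in F'}g_j(v^\top Zv,U_v)\le\frac\delta{32}\|Z\|_{A_{F'}}+O(d/\delta^2+K)\qquad\text{for all }j,\ F',\ Z.$$
Given a reachable $F$, take $F'$ from Lemma 4.5. The two sets differ in at most $2K$ vectors, and $\|Z\|_{A_{F'}}\le4\|Z\|_{A_F}$. For $C_0$ large enough, we obtain
$$\sum_{v\in F}g_j(v^\top Zv,U_v)\le\frac18\big(\delta\|Z\|_{A_F}+N_0\big).$$
The case $j=1$, applied to $2Z$, gives Eq. (2). The case $j=2$ gives Eq. (3). □

## 5 Dynamic Sparsification via Random Thresholds

This section bounds the size and the recourse.

- In Section 5.1, we state the algorithm.
- In Section 5.2, we bound the movement of the scores.
- In Section 5.3, we analyze the potential.
- In Section 5.4, we sum over the phases.

### 5.1 Algorithm

The algorithm works in phases of $N$ updates. Let $V_0$ be the set at the start of the phase, and let $F\subseteq V_0$ consist of its undeleted vectors. Vectors inserted during the phase get weight $1$ and are not put in $F$. It therefore suffices to approximate $A_F$ by $B:=\sum_{v\in F}w_vvv^\top$.

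**Definition 5.1** (Witness)**.** A *witness* is a vector $x$ with $x^\top A_Fx=1$ and $|x^\top(B-A_F)x|\ge\varepsilon$. A *witness oracle* either returns a witness or correctly reports that $(1-\varepsilon)A_F\preceq B\preceq(1+\varepsilon)A_F$.

We use the parameters
$$M=\frac{260}\varepsilon,\qquad\kappa=\frac\varepsilon{500(1+\ln M)},\qquad\eta=\frac\kappa{\varepsilon^2},\qquad\psi(s)=12(s-1)_+^2.$$
The derivative $\psi'(s)=24(s-1)_+$ is $24$-Lipschitz. Each vector in $F$ is either *free* or *frozen*. A frozen vector keeps weight $1$ for the rest of the phase.

**Algorithm 1** Dynamic sparsification with random thresholds

**procedure** StartPhase()
1. Set $F\leftarrow V$, $Z\leftarrow0$, $W\leftarrow0$, and reset all weights to $0$.
2. Make every $v\in F$ free, and give it a new uniform threshold $U_v$.
3. Call Repair().

**procedure** Update($v$)
1. For an insertion, add $v$ to $V$ with $w_v\leftarrow1$.
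2. For a deletion, remove $v$ from $V$ and $F$, and call Repair().
3. After the $N$-th update of a phase, call StartPhase().

**procedure** Repair(): while the oracle returns a witness $x$, perform the following iteration.
1. Set $\sigma\leftarrow\mathrm{sign}(x^\top(A_F-B)x)$ and $W\leftarrow W+\eta xx^\top$.
2. Call a free vector *awake* if $v^\top Wv>U_v$. Let $R$ be the set of awake vectors with $v^\top Wv>MU_v$ or $\eta(v^\top x)^2>\kappa U_v$.
3. (*Freezing iteration*) If $R\ne\emptyset$, freeze each $v\in R$ and set $w_v\leftarrow1$.
4. (*Moving iteration*) Otherwise, set $Z\leftarrow Z+\sigma\eta xx^\top$. For each awake $v$, let $y=\psi'(v^\top Zv/U_v)$. Set $w_v\leftarrow y/U_v$ if $|U_vw_v-y|>\kappa$ or if $y=0\ne w_v$.

Write $z_v=v^\top Zv$, $h_v=v^\top Wv$ and $s_v=z_v/U_v$. The value $h_v$ never decreases within a phase, and $|z_v|\le h_v$. A free vector that is not awake has therefore had $s_v\le1$ and $w_v=0$ throughout the phase. Consequently, between iterations every free vector satisfies
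$$|U_vw_v-\psi'(s_v)|\le\kappa,\qquad\text{and}\qquad w_v=0\ \text{ if }s_v\le1.\tag{4}$$

We call the thresholds *regular* if Eqs. (2) and (3) hold for $V_0$ with $\delta=\varepsilon/5$ and $K=N$. In this case $N_0=O(N)$.

In Sections 5.2 and 5.3, we assume regularity. We fix any moment between iterations, after $t$ iterations of the phase, and let $H:=\eta t$. The symbols $F,Z,W$ refer to this moment. Since $F$ only shrinks, every past witness has $x^\top A_Fx\le1$. Fact 3.1 then gives
$$\|Z\|_{A_F}\le H,\qquad\langle W,A_F\rangle\le H.\tag{5}$$

### 5.2 Bounding the Movement

Let $r$ be the number of frozen vectors in $F$. For $v\in V_0$, let $\Gamma_v$ be the sum of the absolute changes of $s_v$ over the moving iterations in which $v$ was awake. Let $\Gamma=\sum_{v\in V_0}\Gamma_v$.

**Lemma 5.2.** *We have*
$$r\le5H/M+5N+2N_0,\qquad\Gamma\le5H(1+\ln M)+M(N+N_0).$$

*Proof.* For $Y\succeq0$, we have $P_F(Y)\le\langle Y,A_F\rangle=\|Y\|_{A_F}$. Hence Eq. (2) implies
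$$S_F(Y)\le5\langle Y,A_F\rangle+N_0.\tag{6}$$

**Part 1.** A frozen $v\in F$ satisfies either $U_v<h_v/M$, or $U_v<(v^\top x)^2/\varepsilon^2$ for a past witness $x$. In the second case, Fact 3.3 gives $U_v<v^\top A_F^\dagger v/\varepsilon^2$. Thus $r\le S_F(W/M)+S_F(A_F^\dagger/\varepsilon^2)$. Now apply Eqs. (5) and (6) and Fact 3.3.

**Part 2.** In a moving iteration, every awake vector has $h_v\le MU_v$. Therefore $\Gamma_v\le\min\{M,h_v/U_v\}$. Also, $\Gamma_v=0$ unless $h_v>U_v$. The deleted vectors contribute at most $MN$ to $\Gamma$. For the others,
$$\sum_{v\in F}\Gamma_v=\int_0^M|\{v\in F:\Gamma_v>\lambda\}|\,\mathrm d\lambda\le\int_0^MS_F\Big(\frac W{\max\{1,\lambda\}}\Big)\mathrm d\lambda\le5H(1+\ln M)+MN_0,$$
where the last step uses Eqs. (5) and (6). □

### 5.3 Potential Analysis

Define
$$\Psi:=\sum_{v\in F\text{ free}}\big(\psi(s_v)-z_v\big).$$
For all $z\in\mathbb R$ and $u\in(0,1]$, we have
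$$\psi(z/u)-z\ \ge\ 10\cdot\mathbf 1[u\le z/2]-2\pi(z/2)\ \ge\ -2.\tag{7}$$
Indeed, if $s=z/u\ge2$, then $\psi(s)\ge12(s-1)\ge10+s\ge10+z$. Otherwise $z<2$, and $-z\ge-z_+=-2\pi(z/2)$.

**Lemma 5.3** (Lower bound)**.** *We have $\Psi\ge\frac12P_F(Z/2)-\frac\varepsilon4H-\frac52N_0-10r$.*

*Proof.* Summing Eq. (7) over the free vectors gives $\Psi\ge10(S_F(Z/2)-r)-2P_F(Z/2)$. By Eqs. (3) and (5), $10S_F(Z/2)\ge\frac52(P_F(Z/2)-\frac\varepsilon{10}H-N_0)$. Combining the two inequalities proves the lemma. □

**Lemma 5.4** (Upper bound)**.** *We have $\Psi\le-\varepsilon H+25\kappa\Gamma+3(r+N)$.*

*Proof.* Initially $\Psi=0$. Consider a moving iteration, and let $\Delta z_v=\sigma\eta(v^\top x)^2$ and $\Delta s_v=\Delta z_v/U_v$.

If $v$ is free and not awake, its term changes by exactly $-\Delta z_v=(w_v-1)\Delta z_v$. If $v$ is awake, then $|\Delta s_v|\le\kappa$. By Eq. (4), $\psi'$ stays within $25\kappa$ of $U_vw_v$ between $s_v$ and $s_v+\Delta s_v$. Its term therefore changes by at most $(w_v-1)\Delta z_v+25\kappa|\Delta s_v|$. Moreover,
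$$\sum_{v\text{ free}}(w_v-1)\Delta z_v=\sigma\eta\cdot x^\top(B-A_F)x\le-\eta\varepsilon,$$
where the first step holds because frozen vectors have weight $1$, and the second because $x$ is a witness.

The only other changes to $\Psi$ occur when a vector is frozen or deleted and its term is removed. There are at most $r+N$ such removals, and each raises $\Psi$ by at most $2$ by Eq. (7). There are also at most $r+N$ freezing iterations. Hence
$$\Psi\le-\eta\varepsilon(t-r-N)+25\kappa\Gamma+2(r+N).$$
The lemma follows because $\eta\varepsilon\le1$. □

**Lemma 5.5** (One phase)**.** *There is an absolute constant $C_1$ such that, if the thresholds are regular, then for every update sequence and every choice of witnesses:*

1. *the phase has at most $C_1N\ell$ iterations;*
2. *it makes at most $C_1N\ell^2/\varepsilon^2$ weight changes after the initial reset;*
3. *between iterations, at most $C_1N$ weights are nonzero.*

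*Proof.* We have
$$\varepsilon H+\tfrac12P_F(Z/2)\le\tfrac\varepsilon4H+25\kappa\Gamma+13r+O(N)\le\tfrac{3\varepsilon}4H+O(N).$$
The first step combines Lemmas 5.3 and 5.4. The second step uses Lemma 5.2 together with $125\kappa(1+\ln M)=65/M=\varepsilon/4$ and $\kappa M\le1$. Rearranging and using Lemma 5.2 again, we get
$$H=O(N/\varepsilon),\qquad P_F(Z/2)=O(N),\qquad r=O(N),\qquad\Gamma=O(N\ell/\varepsilon).$$
These bounds hold at every moment between iterations.

**Part 1.** We have $t=H/\eta=O(N\ell)$. In particular, Repair terminates.

**Part 2.** Updates and freezing cause $O(N)$ changes. Next, $U_vw_v=\psi'(s_v)$ holds at the start of the phase and after each assignment to $w_v$ in Step 4. The value $\psi'(s_v)$ moves by at most $24\Gamma_v$ in total while $v$ is free. So the test $|U_vw_v-y|>\kappa$ succeeds at most $24\Gamma_v/\kappa$ times. Every other assignment in Step 4 zeroes a weight that was set by this test. Step 4 therefore makes at most $48\Gamma/\kappa=O(N\ell^2/\varepsilon^2)$ changes.

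**Part 3.** By Eq. (4), at most $N+r+S_F(Z)$ weights are nonzero. By Eqs. (2) and (5), $S_F(Z)\le8P_F(Z/2)+\varepsilon H/5+N_0=O(N)$. □

### 5.4 Main Result

We add one safeguard to Algorithm 1. A phase is *aborted* as soon as it would exceed the bound in Part 1 or 2 of Lemma 5.5, or if an iteration ends in violation of Part 3. A new phase then starts on the current set, with new randomness.

Call a phase *safe* if its random choices rule out an abort for every update sequence. By Theorem 4.6, a phase is safe with probability at least $7/8$, conditioned on everything before it.

**Lemma 5.6.** *Suppose each phase is safe with conditional probability at least $3/4$. Then the expected number of phases is at most $\frac43(1+\mathbb E[T]/N)$. If $V$ is initially empty, the expected number of phases after the first is at most $\frac43\mathbb E[T]/N$.*

*Proof.* For each $j$, the probability that phase $j$ starts and is safe is at least $3/4$ times the probability that it starts. So the expected number of phases is at most $4/3$ times the expected number of safe phases. Every safe phase except possibly the last contains $N$ updates, so there are at most $1+T/N$ safe phases.

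If $V$ is initially empty, the first phase is always safe. At most $T/N$ later phases are then safe, and we sum over $j\ge2$. □

**Theorem 5.7** (Formal version of the recourse part of Theorem 2.1)**.** *After every update, Algorithm 1 holds an $\varepsilon$-sparsifier of $V$ of size $O(d/\varepsilon^2)$. Its expected total recourse is $O(\varepsilon^{-2}\ell^2(N+\mathbb E[T]))$. If $V$ is initially empty, the bound is $O(\varepsilon^{-2}\ell^2\,\mathbb E[T])$.*

*Proof.* The oracle certifies the approximation on $F$, and the remaining vectors have weight $1$. The safeguard enforces the size bound.

A phase makes $O(N\ell^2/\varepsilon^2)$ changes, and the reset that follows it makes at most as many. If $V$ is initially empty, the first phase makes only one change per update. Now apply Lemma 5.6. □

## 6 Nearly Quadratic Update Time

This section implements Algorithm 1 without scanning all $m$ vectors.

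- In Section 6.1, we construct the witness oracle.
- In Section 6.2, we reveal thresholds on demand and bound the running time.

### 6.1 Finding Witnesses by Rank-One Updates

**Lemma 6.1.** *Let $X$ start at $0$ and receive $q$ updates $X\leftarrow X+cuu^\top$ with $c\in\mathbb R$, while a set $F$ undergoes deletions. Suppose there are $q'$ checks, at each of which the range of $X$ lies in $\mathrm{span}(F)$. Then each check can either certify $X\succeq0$, or return $x$ with $x^\top Xx\le0<x^\top A_Fx$.*

*The total work consists of $O(d+q+q')$ primitive operations on a matrix $\widehat X\succ0$ that starts at $I$. A primitive operation either adds a multiple of $uu^\top$ to $\widehat X$, or computes $x=\widehat X^{-1}u$ together with $u^\top x$ and $x^\top A_Fx$. Here $u$ is an update vector or a standard basis vector.*

*Proof.* We keep a *pending* list and a *parked* list of pairs $(c,u)$ with $c>0$, with the invariant
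$$\widehat X=X+\sum_{(c,u)\text{ pending or parked}}cuu^\top\succ0.$$
Initially the pairs $(1,e_i)$ for $1\le i\le d$ are pending. A positive update is applied to $\widehat X$ at once. A negative update $-cuu^\top$ only adds $(c,u)$ to the pending list.

During a check, while some pair $(c,u)$ is pending, we compute $x=\widehat X^{-1}u$. If $cu^\top x<1$, we discard the pair and subtract $cuu^\top$ from $\widehat X$. By Fact 3.2, the invariant is preserved. Otherwise $u^\top x>0$, and
$$x^\top Xx+\sum_{\text{other pairs }(c',u')}c'(u'^\top x)^2=u^\top x\,(1-cu^\top x)\le0.\tag{8}$$
If $x^\top A_Fx>0$, we return $x$. If not, we park the pair. When nothing is pending, we report $X\succeq0$.

To justify this report, we show that the parked vectors are linearly independent modulo $\mathrm{span}(F)$. When $u$ is parked, $x$ is orthogonal to $F$, so $x^\top Xx=0$. By Eq. (8), $x$ is also orthogonal to all previously parked vectors, whereas $u^\top x>0$. Independence follows by induction, and it persists when $F$ shrinks.

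Hence every $y$ can be shifted by a vector orthogonal to $F$ to obtain a vector $y'$ orthogonal to all parked vectors. If nothing is pending, then $y^\top Xy=y'^\top Xy'=y'^\top\widehat Xy'\ge0$.

Each pass of the loop either ends a check or shortens the pending list, which gives the operation count. □

We obtain a witness oracle by applying the lemma to $(1+\varepsilon)A_F-B$ and to $B-(1-\varepsilon)A_F$, and normalizing the returned vector. Each weight change or deletion is one rank-one update of each matrix. Both instances are restarted with each phase. If the initial matrix $A_{V_0}$ is supplied as $q_0$ rank-one terms, then a phase uses
$$O(q_0+N\ell^2/\varepsilon^2)\tag{9}$$
primitive operations.

### 6.2 Revealing Thresholds on Demand

**Theorem 6.2** (Formal version of the running time part of Theorem 2.1)**.** *The guarantees of Theorem 5.7 can be achieved in expected total time*
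$$O\big(md^{\omega-1}+(N+\mathbb E[T])\cdot\varepsilon^{-3}\ell d^2\log^2m\big),$$
*including the preprocessing of an arbitrary initial set.*

*Proof.* **Sampling tree.** We use a tree of partial sums, as in [GKMV19, SXZ22]. Store $F$ in $\lceil m/d\rceil$ buckets of capacity $d$, placed at the leaves of a balanced binary tree. Each node stores the sum of $vv^\top$ over the vectors below it. Building the tree takes $O(md^{\omega-1})$ time, and inserting or deleting a vector takes $O(d^2\log m)$ time. Vectors inserted during a phase enter the tree when the next phase starts.

Given $x$ with $x^\top A_Fx=1$, we can sample $v\in F$ with probability $(v^\top x)^2$ in $O(d^2\log m)$ time. We descend from the root, choosing each child in proportion to its quadratic form at $x$, and then scan one bucket.

**Thresholds.** Let $\Lambda=1+\ln(8m)$. For the analysis, give each $v\in V_0$ an independent unit-rate Poisson process on $[0,\infty)$, with first point $E_v$. Set $U_v=1-e^{-E_v}$, which is uniform. The algorithm reveals the process of $v$ only on $[0,\Lambda h_v]$. Call $v$ *exposed* once this interval contains $E_v$.

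When $W$ increases by $\eta xx^\top$, the interval of each $v\in F$ grows by $\Lambda\eta(v^\top x)^2$. The new pieces have total length $\Lambda\eta$ and have not been inspected before. We can therefore generate their points with the correct conditional distribution. We draw a Poisson number of points with mean $\Lambda\eta$. For each point, we sample $v$ from the tree and pick a uniform position in its new piece.

When $v$ becomes exposed, we compute $U_v$, $z_v$ and $h_v$ in $O(d^2)$ time. Afterwards we update $z_v$ and $h_v$ in $O(d)$ time per iteration. Repair examines only exposed vectors. Zero weights are implicit, so StartPhase does not scan $V$ either.

With probability at least $7/8$, all $E_v$ are at most $\Lambda-1$. Then $U_v\ge E_v/(1+E_v)\ge E_v/\Lambda$, so every awake vector is exposed and the implementation agrees with Algorithm 1. Thus a phase is safe with probability at least $3/4$. In all cases, the oracle and the safeguard enforce correctness and the three bounds of Lemma 5.5.

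**Cost of a phase.** There are $O(N\ell)$ iterations, so the expected number of generated points is $O(N\ell\Lambda\eta)=O(\varepsilon^{-1}N\log m)$. The expected costs are as follows.

- Generating the points and updating the tree takes $O(N\varepsilon^{-1}d^2\log^2m)$ time.
- Updating $Z$, $W$ and the exposed vectors takes $O(N\ell(d^2+d\varepsilon^{-1}N\log m))=O(N\varepsilon^{-3}\ell d^2\log m)$ time.
- For the oracle, symmetric Gaussian elimination writes the root matrix $A_{V_0}$ as $q_0\le d$ rank-one terms in $O(d^3)$ time. We maintain $\widehat X^{-1}$ by Fact 3.2, so a primitive operation takes $O(d^2)$ time. By Eq. (9), the total is $O(N\varepsilon^{-2}\ell^2d^2)$.

Conditioned on the past, a phase therefore costs $O(N\varepsilon^{-3}\ell d^2\log^2m)$ in expectation. Lemma 5.6 completes the proof. □

## 7 Subquadratic Update Time

This section removes the $d^2$ cost of a primitive operation.

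- In Section 7.1, we handle sets that are not much larger than the sparsifier.
- In Section 7.2, we reduce the general case to this one.
- In Section 7.3, we discuss comparisons and applications.

### 7.1 Working with Inner Products

We use lazy updates as in dynamic matrix inverse algorithms [San04, BNS19].

**Lemma 7.1.** *Let $\mu$ be admissible. Suppose $V$ is initially empty and always has at most $n$ vectors, where $n\ge N$. Then Algorithm 1 can be implemented in expected total time $O((n/N+\ell^2/\varepsilon^2)\cdot n^{1+\mu}\,\mathbb E[T])$.*

*Proof.* The first phase only stores the inserted vectors. In later phases, we draw all thresholds at the start and supply $A_{V_0}$ to the oracle as $q_0\le n$ terms $vv^\top$.

Let $C$ be the matrix whose rows are the vectors of $V_0$ and $e_1,\dots,e_d$. It has at most $2n$ rows. For each instance of Lemma 6.1, we maintain $G=C\widehat X^{-1}C^\top$. The initial value $CC^\top$ is computed by $O(n^{1-\mu})$ rectangular products, in $O(n^{2+\mu})$ time.

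The column $g_u$ of $G$ indexed by $u$ lists the inner products of $x=\widehat X^{-1}u$ with all rows of $C$. From it we obtain $u^\top x$, $x^\top A_Fx$, $x^\top Bx$ and the changes of all $z_v$ and $h_v$ in $O(n)$ time. Thus $x$, $Z$ and $W$ are never formed.

By Fact 3.2, adding $cuu^\top$ to $\widehat X$ changes $G$ by $-\frac c{1+cG_{uu}}g_ug_u^\top$. We store $G$ as an explicit matrix plus at most $n^\mu$ such terms, so computing a column takes $O(n^{1+\mu})$ time. When the list of terms is full, one rectangular product adds them to the explicit matrix in $O(n^{1+2\mu})$ time. Hence a primitive operation takes $O(n^{1+\mu})$ amortized time.

By Eq. (9), a phase costs $O((n+N\ell^2/\varepsilon^2)n^{1+\mu})$. The claim follows from Lemma 5.6. □

### 7.2 Main Result

We arrange these instances in a sparsification tree [EGIN97]. Because the recourse does not depend on $d$ or $m$, few updates travel up the tree.

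**Theorem 7.2** (Formal version of Theorem 2.2)**.** *Let $\mu$ be admissible and let $L\ge1$ be an integer. Starting from the empty set, an $\varepsilon$-sparsifier of size $O(d/\varepsilon^2)$ can be explicitly maintained against an adaptive adversary with expected amortized update time*
$$d^{1+\mu}\cdot(m/d)^{3/L}\cdot(L/\varepsilon)^{O(L)}$$
*and expected amortized recourse $(L/\varepsilon)^{O(L)}$. The constant in the size bound does not depend on $L$.*

*Proof.* Let $b=\lceil(m/d)^{1/L}\rceil$. Take a complete $b$-ary tree with $L$ levels, whose nodes are allocated when first used. Each leaf has room for $bd$ vectors, so the total capacity is $b^Ld\ge m$. An inserted vector takes any vacant place.

Every node runs Lemma 7.1 with its own randomness. The root uses accuracy $\varepsilon/4$, and all other nodes use $\varepsilon/(4L)$. The input of an internal node consists of the vectors $\sqrt{w_v}\,v$ with $w_v>0$ in the outputs of its children. After a child finishes an update, each net weight change is sent to its parent as at most one deletion and one insertion, with deletions first. Each rescaled vector records its original vector and its scale, so the output of the root defines weights on $V$.

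**Correctness.** The product of the upper approximation factors is at most $e^{\varepsilon/2}\le1+\varepsilon$. The product of the lower factors is at least $1-\varepsilon/2$. The output of the root has size $O(d/\varepsilon^2)$.

**Recourse.** From the viewpoint of one node, the adversary and the other nodes together form an adaptive adversary. Theorem 5.7 allows a random number of updates, and every node starts empty. So the expected number of changes leaving a level is at most $(L/\varepsilon)^{O(1)}$ times the expected number entering it. Over all levels, the expected number of updates and weight changes is $(L/\varepsilon)^{O(L)}\,\mathbb E[T]$.

**Running time.** Each node holds at most $n=O(bdL^2/\varepsilon^2)$ vectors. By Lemma 7.1, it spends $b^{2+\mu}d^{1+\mu}(L/\varepsilon)^{O(1)}$ expected amortized time per update that it receives. Finally, $b^{2+\mu}\le8(m/d)^{3/L}$. □

Taking $L=\lceil3/\gamma\rceil$ gives Theorem 2.2. If $m=\mathrm{poly}(d)$, then $\mu=0.529$ and a large constant $L$ give update time $d^{1.53}\varepsilon^{-O(1)}$. For fixed $\varepsilon$ and arbitrary $m$, the choice $L=\lceil\sqrt{\log m}\rceil$ gives update time $d^{1+\mu}m^{o(1)}$.

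### 7.3 Comparisons and Applications

**Comparison with Recomputing.** In the dynamic setting of [SXZ], a sparsifier is requested after every $O(1)$ updates. Their bound for such a round is at least $\varepsilon^{-2}d^{\omega+1}$. Theorem 6.2 reduces it to $\widetilde O(\varepsilon^{-3}d^2)$. This is a polynomial improvement throughout the range $\varepsilon\ge d^{-1/2}$, below which the size $d/\varepsilon^2$ already permits an exact representation. For fixed $\varepsilon$, the whole round in Theorem 2.2 costs less than their update operation alone once $\gamma<\rho$.

**Applications.** Apply Theorem 5.7 to the weighted incidence vectors of a graph on $n$ vertices. This gives a fully dynamic spectral sparsifier with $O(n/\varepsilon^2)$ edges and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ expected amortized recourse, for arbitrary positive edge weights. Applied to the rows $(a_i,b_i)\in\mathbb R^{d+1}$ of a least-squares instance, our algorithms preserve $\sum_i(a_i^\top x-b_i)^2$ up to $1\pm\varepsilon$ for every $x$. They therefore maintain coresets for constrained regression in the sense of [BDM13].

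**Limitations.** Our time and recourse bounds are expected and amortized, so an individual update can be expensive. We count exact arithmetic operations and do not analyze bit complexity. We leave open whether the same bounds hold deterministically or in the worst case.
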